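\documentclass[paper=a4, fontsize=11pt]{scrartcl}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathfrak X}
\newcommand{\OO}{\mathcal O}
\newcommand{\Ss}{\mathcal S}
\newcommand{\ol}[1]{\overline{#1}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\title{An Elementary Proof of the Hyper-singularity Criterion for Intrinsic Flatness Singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider implicit control systems $F(x,\dot x)=0$ with $\partial F/\partial\dot x$ of full row rank, such as those obtained by eliminating independent inputs. A theorem of Kaminski, L\'evine and Ollivier states that a point where the variational matrix $P(F)$ is not hyper-regular is an intrinsic flatness singularity. We prove it from the inverse function theorem and the chain rule. Along the solution set, the differentials of the equations and of a flat output together form a basis of the 1-forms of the ambient jet space, and the change of basis is the required unimodular matrix. The proof uses no Smith-Jacobson decomposition and no torsion argument, and it shows that neither this matrix nor its inverse has a pole at the given point. The non holonomic car serves as an illustration.
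\end{abstract}

\section{Introduction}

Flatness \cite{FLMR95,FLMR99} reduces motion planning to the choice of a curve subject to no differential equation. Let
\begin{equation}\label{explicit}
\dot x=f(x,u)
\end{equation}
be a system with $n$ states and $m\le n$ inputs, with $\partial f/\partial u$ of rank $m$. Informally, a \emph{flat output} is a list of $m$ differentially independent functions of the system variables and their derivatives, from which these variables can be recovered without integration.

A flat output is usually valid on part of the space only. Kaminski, L\'evine and Ollivier \cite{KLO18} call a point an \emph{apparent} singularity when one flat output fails there and another is available, and an \emph{intrinsic} singularity when none is available. To detect the latter, they eliminate $u$ from \eqref{explicit}, which leaves $n-m$ equations
\begin{equation}\label{implicit}
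F(x,\dot x)=0,
\end{equation}
and they consider the matrix of differential operators
\begin{equation}\label{PF}
P(F)=\frac{\partial F}{\partial x}+\frac{\partial F}{\partial\dot x}\,\tau,
\end{equation}
where $\tau$ is the total time derivative. Their main result \cite[Theorem 1]{KLO18} is that a point is an intrinsic singularity if $P(F)$ is not \emph{hyper-regular} there, that is, if it cannot be brought locally to the form $(I_{n-m}\ \ 0)$ by invertible differential operators.

The proof in \cite{KLO18} linearizes the flat parametrization and takes a Smith-Jacobson decomposition of $P(F)$ with meromorphic coefficients. It then inserts the linearized parametrization into one of the factors, and excludes diagonal entries of positive degree by a torsion argument. Since the decomposition divides by coefficients, this route also raises the question of poles at the point under study.

We show that the linearization alone suffices, provided that the forms $dF$ are kept rather than set to zero. If $\psi$ is a flat output, then $dx$ and $(dF,d\psi)$ are two bases of the same module. The matrix $U$ expressing the first in terms of the second is therefore invertible and satisfies $P(F)U=(I_{n-m}\ \ 0)$. The whole argument consists of Lemma~\ref{lem} and Proposition~\ref{prop}.

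The ingredients have precedents. It is classical that $d\psi$ is a basis of the module of the linearized system, in which $dF=0$ \cite{FLMR95,FLMR99,Levine11}. The closest argument we know is Ollivier's short proof of this fact at a point \cite[Theorem 3]{Ollivier22}. Its conclusion is the freeness of that module with formal power series in time as coefficients, and it does not construct a unimodular matrix on a neighborhood. Controllability conditions at flat points are also derived in \cite[Theorem 2]{KLO19}, for affine systems with $n-1$ inputs, and in \cite[Proposition 4.1]{Sauvalle}, at equilibria. The link between free modules and unimodular completions is well known (see e.g.\ \cite{QR}), and completions of $P(F)$ are used to search for flat outputs in \cite{FKFR}; see also \cite{FR}. Lemma~\ref{lem} is a standard regularity property of differential equations (compare \cite[Section 2.2.1]{Khavkine}), and we include its proof. Our contribution is to combine these ideas into a direct proof of the theorem of \cite{KLO18}.

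Section~\ref{sec:main} contains the definitions, the proof and its consequence for equilibria. Section~\ref{sec:car} treats the car, and Section~\ref{sec:end} concludes.

\section{Implicit Systems, Flat Outputs and Singularities}\label{sec:main}

We use the framework of \cite{Levine11,KLO18}. All questions being local, we take the state space $X$ to be open in $\R^n$. The jet space $\X=X\times\R^n_\infty$ has coordinates $\ol x=(x,\dot x,\ddot x,\dots)$, the product topology and the Cartan field
$$\tau=\sum_{i=1}^n\sum_{k\ge0}x_i^{(k+1)}\frac{\partial}{\partial x_i^{(k)}}.$$
We write $\dot g=\tau g$ and $g^{(k)}=\tau^kg$. The same conventions apply to $\R^m_\infty$, with coordinates $(y,\dot y,\dots)$. Each function depends on finitely many coordinates. A meromorphic function is called \emph{regular} at a point if it has no pole there, i.e.\ if it is analytic nearby.

As in \cite{KLO18}, the system is restricted to an open dense subset $\X_0$ of
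$$\{\ol x\in\X\mid F^{(k)}(\ol x)=0\ \text{ for all }k\ge0\}.$$
Throughout, $F$ is regular at the points of $\X_0$ and satisfies there
\begin{equation}\label{rank}
\rank\frac{\partial F}{\partial\dot x}=n-m.
\end{equation}
This is the implicit form of the hypothesis $\rank\partial f/\partial u=m$ of \cite{KLO18}. Indeed, solving $m$ of the equations \eqref{explicit} for $u$ and substituting in the others gives, after renumbering, $F_i=\dot x_i-h_i(x,\dot x_{n-m+1},\dots,\dot x_n)$ for $i\le n-m$ (see \cite[Remark 1]{Levine11}).

The differential of a function on $\X$ is always taken in $\X$, even when it is evaluated at a point of $\X_0$.

\begin{lemma}\label{lem}
Under \eqref{rank}, the following holds near any $\ol x_0\in\X_0$.
\begin{itemize}
\item[(i)] The covectors $dF_i^{(k)}$, $1\le i\le n-m$, $k\ge0$, are linearly independent at each point.
\item[(ii)] If a regular function $g$ vanishes on $\X_0$, then $dg=\sum_k a_k\,dF^{(k)}$ at the points of $\X_0$, where the sum is finite and the $a_k$ are rows of regular functions.
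\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{rank}, we can choose a list $v$ of $m$ components of $\dot x$ such that $J=\partial(F,v)/\partial\dot x$ is invertible at $\ol x_0$. By the inverse function theorem, $(x,F,v)$ may replace $(x,\dot x)$ as local coordinates. For $k\ge1$, we have
$$\begin{pmatrix}F^{(k)}\\ v^{(k)}\end{pmatrix}=J\,x^{(k+1)}+\text{a function of }(x,\dots,x^{(k)}),$$
which can be solved for $x^{(k+1)}$. Hence $(x,F,v,\dot F,\dot v,\dots)$ are coordinates on $\X$ near $\ol x_0$, which proves (i).

In these coordinates, $\X_0$ is locally the subspace where all the $F^{(k)}$ are zero. If $g$ vanishes on it, so do its partial derivatives with respect to the other coordinates $x,v,\dot v,\dots$ This proves (ii), with $a_k=\partial g/\partial F^{(k)}$.
\end{proof}

Evaluating (ii) on $\tau$ gives $\dot g=\sum_ka_kF^{(k+1)}=0$ on $\X_0$. Thus $\tau$ acts on the restrictions of regular functions to $\X_0$.

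\subsection{Charts and Intrinsic Singularities}

\begin{definition}[\cite{Levine11,KLO18}]
A \emph{Lie-B\"acklund chart} is a bijection $\Psi$ from an open subset of $\X_0$ onto an open subset of $\R^m_\infty$, such that $\Psi$ and $\Phi=\Psi^{-1}$ have regular components and carry one Cartan field to the other. The system is \emph{flat at} $\ol x_0\in\X_0$ if the domain of some chart contains $\ol x_0$. Otherwise, $\ol x_0$ is an \emph{intrinsic flatness singularity}.
\end{definition}

The condition on the Cartan fields says that $\Psi=(\psi,\dot\psi,\dots)$ and $\Phi=(\varphi,\dot\varphi,\dots)$, where $\psi$ is the \emph{flat output} and $\varphi=\varphi(y,\dots,y^{(r)})$ for some $r$. We fix a regular expression of $\psi$ in the coordinates of $\X$ near $\ol x_0$. Since $\Phi$ takes its values in $\X_0$ and is inverse to $\Psi$, we have
\begin{align}
&x=\varphi(\psi,\dots,\psi^{(r)}) &&\text{on $\X_0$, near $\ol x_0$},\label{inv1}\\
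&F^{(k)}\circ\Phi=0,\quad \psi^{(k)}\circ\Phi=y^{(k)}\quad(k\ge0) &&\text{near $\Psi(\ol x_0)$}.\label{inv2}
\end{align}

\subsection{Flatness at a Point and Hyper-regularity}

Fix $\ol x_0\in\X_0$. Let $\OO$ be the ring of germs at $\ol x_0$ of regular functions restricted to $\X_0$. Let $\OO[\tau]$ be the ring of polynomials $\sum_k a_k\tau^k$ with $a_k\in\OO$, multiplied according to $\tau a=a\tau+\dot a$. A square matrix over $\OO[\tau]$ is \emph{unimodular} if it has a two-sided inverse over $\OO[\tau]$.

\begin{definition}[\cite{KLO18}]
The matrix $P(F)$ is \emph{hyper-regular} at $\ol x_0$ if
\begin{equation}\label{hyper}
V\,P(F)\,U=\begin{pmatrix}I_{n-m}&0\end{pmatrix}
\end{equation}
for some unimodular matrices $V$ and $U$. It is \emph{hyper-singular} at $\ol x_0$ otherwise. The set of points of $\X_0$ where $P(F)$ is hyper-singular is denoted by $\Ss_F$.
\end{definition}

Since $U$, $V$ and their inverses have finitely many coefficients, hyper-regularity at $\ol x_0$ is the same as hyper-regularity on a neighborhood of $\ol x_0$ in $\X_0$.

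Let $\Omega$ be the free $\OO$-module with basis $dx_i^{(k)}$, $1\le i\le n$, $k\ge0$. Its elements are the 1-forms of $\X$, considered at the points of $\X_0$ near $\ol x_0$. Only the coefficients are restricted to $\X_0$, so $dF$ is \emph{not} zero in $\Omega$. The rule
$$\tau\bigl(a\,dx_i^{(k)}\bigr)=\dot a\,dx_i^{(k)}+a\,dx_i^{(k+1)}$$
makes $\Omega$ a free left $\OO[\tau]$-module with basis $dx_1,\dots,dx_n$. For every regular function $g$, scalar or vector valued, the chain rule gives
\begin{equation}\label{chain}
dg^{(k)}=\tau^kdg\qquad\text{and}\qquad dg=P(g)\,dx,\quad\text{where}\quad P(g)=\sum_k\frac{\partial g}{\partial x^{(k)}}\,\tau^k.
\end{equation}
For $g=F$, this is the matrix \eqref{PF}.

\begin{proposition}\label{prop}
Assume \eqref{rank}, and let the system be flat at $\ol x_0$ with flat output $\psi$. Then the $n\times n$ matrix
$$M=\begin{pmatrix}P(F)\\P(\psi)\end{pmatrix}$$
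is unimodular, and \eqref{hyper} holds with $V=I_{n-m}$ and $U=M^{-1}$.
\end{proposition}

\begin{proof}
We show that the $n$ components of $\omega=\begin{pmatrix}dF\\d\psi\end{pmatrix}=M\,dx$ form a basis of $\Omega$ over $\OO[\tau]$.

\emph{They generate $\Omega$.} By \eqref{inv1}, Lemma~\ref{lem}(ii) applies to each component of $x-\varphi(\psi,\dots,\psi^{(r)})$. Hence there are matrices $S_k$ over $\OO$ such that
$$dx=\sum_kS_k\,dF^{(k)}+\sum_{k=0}^r\Bigl(\frac{\partial\varphi}{\partial y^{(k)}}\circ\Psi\Bigr)d\psi^{(k)}.$$
By \eqref{chain}, this reads $dx=U\omega$ for an $n\times n$ matrix $U$ over $\OO[\tau]$.

\emph{They are independent.} By \eqref{chain}, a relation between them has the form
$$\sum_ka_k\,dF^{(k)}+\sum_kb_k\,d\psi^{(k)}=0,$$
with rows $a_k$, $b_k$ over $\OO$. As $\Phi$ takes its values in $\X_0$, we may pull this relation back by $\Phi$. By \eqref{inv2}, we get $\sum_k(b_k\circ\Phi)\,dy^{(k)}=0$. Thus $b_k\circ\Phi=0$ for all $k$, and composing with $\Psi$ gives $b_k=0$. Lemma~\ref{lem}(i) then gives $a_k=0$ for all $k$.

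Since $dx$ and $\omega$ are both bases, the identities $dx=UM\,dx$ and $\omega=MU\,\omega$ yield $UM=MU=I_n$. The first $n-m$ rows of $MU=I_n$ are $P(F)U=(I_{n-m}\ \ 0)$.
\end{proof}

\begin{rem}
Condition \eqref{rank} cannot be omitted. With $n=2$ and $m=1$, the equations $\dot x_1-x_2=0$ and $(\dot x_1-x_2)^2=0$ have the same formal power series solutions, hence define the same set of jets. Both are flat everywhere, with flat output $x_1$. For the second one, however, $P(F)$ is identically zero on $\X_0$.
\end{rem}

\begin{theorem}[{\cite[Theorem 1]{KLO18}}]\label{thm}
For a system \eqref{implicit} satisfying \eqref{rank}, every point of $\Ss_F$ is an intrinsic flatness singularity.
\end{theorem}

\begin{proof}
If $\ol x_0\in\X_0$ is not an intrinsic singularity, the system is flat at $\ol x_0$. By Proposition~\ref{prop}, $\ol x_0\notin\Ss_F$.
\end{proof}

We also recover the consequence drawn in \cite{KLO18} for equilibria.

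\begin{corollary}[{\cite[Corollary 1]{KLO18}}]\label{cor}
Let \eqref{implicit} be obtained from \eqref{explicit} as above. Suppose that $f(x_0,u_0)=0$ and $\ol x_0=(x_0,0,0,\dots)\in\X_0$. If the pair $A=\frac{\partial f}{\partial x}(x_0,u_0)$, $B=\frac{\partial f}{\partial u}(x_0,u_0)$ is not controllable, then $\ol x_0$ is an intrinsic flatness singularity.
\end{corollary}

\begin{proof}
The field $\tau$ vanishes at $\ol x_0$, so $\dot a(\ol x_0)=0$ for all $a\in\OO$. For each $\lambda\in\C$, the map
\begin{equation}\label{eval}
\sum_ka_k\tau^k\longmapsto\sum_ka_k(\ol x_0)\lambda^k
\end{equation}
is therefore a ring homomorphism from $\OO[\tau]$ to $\C$. Put $E=\frac{\partial F}{\partial\dot x}(x_0,0)$. Differentiating $F(x,f(x,u))=0$ gives $\frac{\partial F}{\partial x}(x_0,0)=-EA$ and $EB=0$. Thus \eqref{eval} sends $P(F)$ to $E(\lambda I_n-A)$. Moreover, since $E$ and $B$ have ranks $n-m$ and $m$, the rows of $E$ form a basis of the left kernel of $B$.

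By Hautus' test \cite{Hautus}, an uncontrollable pair admits $\lambda\in\C$ and a complex row $w\ne0$ with $wA=\lambda w$ and $wB=0$. Then $w=cE$ with $c\neq0$, and $cE(\lambda I_n-A)=0$. The image of $P(F)$ thus has rank less than $n-m$, which rules out \eqref{hyper}. Theorem~\ref{thm} applies.
\end{proof}

\section{Application: The Non Holonomic Car}\label{sec:car}

The car studied in \cite{KLO18} has position $(x_1,x_2)$, heading $\theta$ and implicit equation
$$F=\dot x_1\sin\theta-\dot x_2\cos\theta=0.$$
Condition \eqref{rank} holds everywhere, and we take for $\X_0$ the whole zero set of the $F^{(k)}$. With the signed speed $s=\dot x_1\cos\theta+\dot x_2\sin\theta$, we have
$$P(F)=\begin{pmatrix}(\sin\theta)\tau&-(\cos\theta)\tau&s\end{pmatrix}.$$

Where $s=\partial F/\partial\theta$ is nonzero, the equation can be solved locally for $\theta$, so $\psi=(x_1,x_2)$ is a flat output. The matrices of Proposition~\ref{prop} are
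$$M=\begin{pmatrix}(\sin\theta)\tau&-(\cos\theta)\tau&s\\1&0&0\\0&1&0\end{pmatrix},\qquad
U=\begin{pmatrix}0&1&0\\0&0&1\\ \frac1s&-\frac{\sin\theta}{s}\,\tau&\frac{\cos\theta}{s}\,\tau\end{pmatrix}.$$

At a rest point, where the derivatives of all orders $k\ge1$ of $(x_1,x_2,\theta)$ vanish, the homomorphism \eqref{eval} with $\lambda=0$ sends $P(F)$ to the zero row. Such a point belongs to $\Ss_F$, and is an intrinsic singularity by Theorem~\ref{thm}.

\section{Concluding Remarks}\label{sec:end}

Under the rank condition \eqref{rank}, hyper-regularity at a flat point comes from a change of basis: every flat output at that point completes $P(F)$ to a unimodular matrix. The proof never requires the coefficients to form a field, or even an integral domain. It therefore holds word for word for smooth systems, if ``regular'' is taken to mean $C^\infty$ for the equations, the charts and the coefficients of the matrices.

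\begin{thebibliography}{99}

\bibitem{FLMR95}
M. Fliess, J. L\'evine, Ph. Martin and P. Rouchon. Flatness and defect of non-linear systems: introductory theory and examples, International Journal of Control, 61, 1995, p.~1327--1361.

\bibitem{FLMR99}
M. Fliess, J. L\'evine, Ph. Martin and P. Rouchon. A Lie-B\"acklund approach to equivalence and flatness of nonlinear systems, IEEE Trans. Automat. Control, 44, 1999, p.~922--937.

\bibitem{FKFR}
K. Fritzsche, C. Knoll, M. Franke and K. R\"obenack. Unimodular completion and direct flat representation in the context of differential flatness, Proc. Appl. Math. Mech., 16, 2016, p.~807--808.

\bibitem{FR}
K. Fritzsche and K. R\"obenack. Unimodular completions and orthogonal complements of matrices over univariate Ore extensions, SIAM J. Matrix Anal. Appl., 44, 2023, p.~128--155.

\bibitem{Hautus}
M.L.J. Hautus. Controllability and observability conditions of linear autonomous systems, Indagationes Mathematicae, 31, 1969, p.~443--448.

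\bibitem{KLO18}
Y.J. Kaminski, J. L\'evine and F. Ollivier. Intrinsic and apparent singularities in differentially flat systems, and application to global motion planning, Systems \& Control Letters, 113, 2018, p.~117--124; arXiv:1701.00670.

\bibitem{KLO19}
Y.J. Kaminski, J. L\'evine and F. Ollivier. On singularities of flat affine systems with $n$ states and $n-1$ controls, arXiv:1902.08280, 2019.

\bibitem{Khavkine}
I. Khavkine. Topology, rigid cosymmetries and linearization instability in higher gauge theories, arXiv:1303.2406, 2013.

\bibitem{Levine11}
J. L\'evine. On necessary and sufficient conditions for differential flatness, Applicable Algebra in Engineering, Communication and Computing, 22, 2011, p.~47--90; arXiv:math/0605405.

\bibitem{Ollivier22}
F. Ollivier. Extending flat motion planning to non-flat systems. Experiments on aircraft models using Maple, arXiv:2202.09921, 2022.

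\bibitem{QR}
A. Quadrat and D. Robertz. Computation of bases of free modules over the Weyl algebras, J. Symbolic Computation, 42, 2007, p.~1113--1141.

\bibitem{Sauvalle}
B. Sauvalle. A criterion for the differential flatness of a nonlinear control system, arXiv:1711.04995, 2017.

\end{thebibliography}

\end{document}
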